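# How Accurately Must a Clock-Free Event Trigger Know the Center Manifold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triggering conditions for systems with center manifolds are built from an approximation of the manifold. We determine the accuracy required by clock-free triggers, which may use the whole past path of the state but not its speed. The critical variables $y$ are assumed to have zero linear part and reduced dynamics that contracts at an odd order $p\ge3$. One trigger must serve, locally, all plants that have given linear data, obey given bounds, and have a center manifold within $O(\|y\|^s)$ of the approximation.

Let $d=\infty$ if the open-loop matrix of the remaining variables has a negative real eigenvalue. Otherwise let $d$ be the size of its largest Jordan block at zero. Put $\gamma=p-1-s-1/d$, with $1/0=\infty$. If $\gamma\le0$, an explicit trigger gives local asymptotic stability and a positive minimum inter-event time. If $\gamma>0$, it gives an ultimate bound $O(\tau^{1/\gamma})$ at any small minimum inter-event time $\tau$. Under an observability condition, and when the given bounds are large enough, no clock-free trigger improves on this order. We also refute an earlier assertion that any polynomial approximation suffices.

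## I. Introduction

An event-triggered controller recomputes its input only when a condition on the state is met [1]. To be implementable, it must keep consecutive events a positive time apart. This is delicate when the linearization has uncontrollable modes at zero. The closed loop then approaches a center manifold quickly and moves along it slowly [2]. A threshold has to be large enough for the fast motion and small enough for the slow one.

Saradagi, Muralidharan, Mahindrakar and Tallapragada [3], continuing [4], meet both demands by placing the distance to the manifold in the threshold. For a manifold $v=h(y)$ with reduced dynamics of order $p$, they trigger when the sampling error satisfies

$$\|e_v\|\ge\sigma\big(\|v-h(y)\|+\|y\|^{p+1}\big).\tag{1}$$

They obtain a minimum inter-event time, with asymptotic stability under a restriction on the controller and ultimate boundedness without it. Since $h$ is rarely computable, they ask whether a trigger can do without $h$, or with only part of it. Their Proposition 6(2) asserts that $h$ may be replaced by a polynomial with error $O(\|y\|^s)$. The statement does not relate $s$ to $p$, although its supporting estimate requires at least $s\ge p$. How small $s$ can be for other triggers is left undecided.

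Several related effects are known. Small disturbances can destroy a minimum inter-event time [5]. Send-on-delta PID loops can stick away from their set point [6], and a time-out, as in [7], is the usual remedy. The Lyapunov triggers of [8] allow non-exponential convergence, but they evaluate the exact vector field. We know of no earlier lower bound on the accuracy with which a trigger must know a center manifold.

We prove matching upper and lower bounds on this accuracy for clock-free triggers, a class containing all the rules of [3]. We adopt Assumption 2 of [3] on the reduced dynamics and take the worst case over the plants consistent with the designer's data. Under the conditions of Theorem 1, the least sufficient order is $p-1$, $p-2$ or $1$, depending on the open-loop spectrum of the noncritical variables. Below that order, we find the exact exponent relating the inter-event time to the ultimate bound.

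The modes that force knowledge of the manifold are the stable real modes and the integrators. Along such a mode, two plants can trace the same segment: one crosses it almost at once, while the other never reaches its end. Unstable and oscillatory modes reveal themselves in the path of the state.

Section II defines clock-free triggers. Section III states the main result and derives the basic estimates. Sections IV and V prove the upper and lower bounds. Section VI contains examples, including a counterexample to [3, Proposition 6(2)], and Section VII concludes.

## II. Notations and Preliminaries

The Euclidean norm is $\|\cdot\|$, the closed ball of radius $\rho$ is $\mathcal B_\rho$, and $(y;z)$ is the stacked vector. The upper right Dini derivative is $D^+$. The letters $c,C$ denote positive constants that may change between occurrences. We write $\alpha\asymp\beta$ for $c\beta\le\alpha\le C\beta$.

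Given a plant $\dot x=f(x,u)$, a controller $K$ and event times $0=t_0<t_1<\cdots$, put

$$x_i=x(t_i),\qquad u(t)=K(x_i),\qquad e(t)=x_i-x(t),\qquad t\in[t_i,t_{i+1}).$$

If no event follows $t_i$, then $t_{i+1}=\infty$. The rules below generate no further events when $x(0)=0$.

**Definition 1 (Clock-free trigger).** A *trigger* is a deterministic causal rule that selects the event times from the observed path of the state. It is *clock-free* if the following holds. Whenever two observed paths satisfy $\tilde x=x\circ\varphi$ on $[0,T]$, for an increasing homeomorphism $\varphi:[0,T]\to[0,T']$, a time $t\le T$ is an event for $\tilde x$ exactly when $\varphi(t)$ is an event for $x$.

This is the rate independence of hysteresis theory [9]. It allows arbitrary conditions on $(x_i,x)$, unlimited memory and event counters, with no regularity requirement. It excludes timers and filters with a time constant, such as those of [10].

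## III. Problem Setup

### A. The controller and the class of plants

Write $x=(y;z)\in\mathbb R^k\times\mathbb R^{n-k}$, with $1\le k<n$, and split $f=(f_1;f_2)$ and $e=(e_y;e_z)$ accordingly. The designer is given the following *data*:

- matrices $A_2,B_2$ and a controller $K(x)=K_{11}z+K_{12}y+K_n(y)$, where $K_n$ is $C^2$, $K_n(0)=0$, and $A_K=A_2+B_2K_{11}$ is Hurwitz;
- an odd integer $p\ge3$ and an integer $1\le s\le p-1$;
- a polynomial map $H^a$ with $H^a(0)=0$, and a bound $M\ge1$.

Let $F(x)=f(x,K(x))$, with components $F_1,F_2$.

**Definition 2.** The class $\mathcal P$ consists of the $C^2$ plants with the following properties.

1. At the origin, $f=0$, $Df_1=0$, $\partial_zf_2=A_2$ and $\partial_uf_2=B_2$. For $\|(x;u)\|\le1/M$, the first and second derivatives of $f$ are bounded by $M$.
2. There is a center manifold $z=H(y)$ over $\|y\|\le1/M$. That is, $H$ is $C^1$, $H(0)=0$, and $F_2(y,H(y))=DH(y)g(y)$, where $g(y)=F_1(y,H(y))$. It satisfies $\|DH\|\le M$ and

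$$\|g(y)\|\le M\|y\|^p,\qquad y^\top g(y)\le-\|y\|^{p+1}/M,\tag{2}$$

$$\|H(y)-H^a(y)\|\le M\|y\|^s.\tag{3}$$

The conditions $Df_1(0,0)=0$ and (2) correspond to Assumption 2 of [3]. In the notation used there, $H(y)=Ey+h(y)$ and $v=z-Ey$. The controller restriction in Assumption 1 of [3] is not imposed.

We leave $\partial_yf_2(0,0)$ free. Thus $s=1$ means that even the tangent space of the manifold is unknown. Orders $s>p-1$ give subclasses of the case $s=p-1$. Unless stated otherwise, all constants depend only on the data.

### B. Main result

A trigger *achieves $(\tau,R)$ on $\mathcal B_\rho$* if, for every $f\in\mathcal P$ and $x(0)\in\mathcal B_\rho$, the solution exists for all $t\ge0$ and

$$t_{i+1}-t_i\ge\tau\ \text{ for all } i,\qquad \limsup_{t\to\infty}\|x(t)\|\le R.$$

Let $d=\infty$ if $A_2$ has a negative real eigenvalue. Otherwise let $d$ be the size of the largest Jordan block of $A_2$ at zero, with $d=0$ if $A_2$ is nonsingular. Set

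$$\gamma=p-1-s-\frac1d,\qquad\text{where } \frac1\infty=0,\quad\frac10=\infty.$$

The next assumption is used only for the lower bound. It holds whenever $(K_{11},A_2)$ is observable.

**Assumption 1.** If $d=\infty$, then some eigenvector $\xi$ of $A_2$ with a negative real eigenvalue satisfies $K_{11}\xi\ne0$.

**Theorem 1.**

*(a) There are $\rho,\tau_0,C>0$ such that, for every $\tau\in(0,\tau_0]$, some clock-free trigger achieves $(\tau,R)$ on $\mathcal B_\rho$ with*

$$R=0\ \text{ if }\gamma\le0,\qquad R=C\tau^{1/\gamma}\ \text{ if }\gamma>0.$$

*This trigger also keeps $\|x(t)\|\le C\|x(0)\|$. In particular, the origin is locally asymptotically stable when $\gamma\le0$.*

*(b) Let $\gamma>0$, let Assumption 1 hold, and let $M\ge M_0$, where $M_0$ depends on the other data. For each $\rho>0$ there is $c_\rho>0$ such that every clock-free trigger achieving $(\tau,R)$ on $\mathcal B_\rho$, with $0<\tau\le1$, has*

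$$R\ge c_\rho\,\tau^{1/\gamma}.$$

Under Assumption 1 and for large $M$, the least order compatible with both asymptotic stability and a minimum inter-event time is therefore as follows.

| Spectrum of $A_2$ | Least order $s$ |
|---|---|
| No eigenvalue in $(-\infty,0]$ | $1$ |
| Zero is a semisimple eigenvalue, and no eigenvalue is negative | $p-2$ |
| A negative eigenvalue, or a Jordan block of size at least two at zero | $p-1$ |

### C. Local input-to-state estimates

Define

$$w=z-H(y),\qquad \psi(x)=\|z-H^a(y)\|+\|y\|^s.$$

The trigger can evaluate $\psi$, but not $w$. Throughout, $\rho_1\le1/2$ is a sufficiently small constant.

For $0<\|x_i\|\le\rho_1$, put $r=\|x_i\|$ and $a=\|F(x_i)\|$. The *held arc* from $x_i$ is the solution of $\dot x=f(x,K(x_i))$, $x(0)=x_i$, followed as long as $\|e\|\le r/2$. Its length up to time $t$ is $L(t)$.

**Lemma 1.** *For $\|x\|\le2\rho_1$,*

$$\|F_1(x)-g(y)\|\le C\|x\|\|w\|,\tag{4}$$

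$$\|x\|\asymp\|w\|+\|y\|,\quad \psi(x)\asymp\|w\|+\|y\|^s,\quad \|F(x)\|\asymp\|w\|+\|y\|^p.\tag{5}$$

*Proof.* On the segment from $(y;H(y))$ to $x$, we have $\partial_zF=(0;A_K)+O(\|x\|)$. Integrating along it gives (4) and

$$F_2(x)-DH(y)F_1(x)=A_Kw+O(\|x\|\|w\|).\tag{6}$$

The first two relations in (5) follow from $\|H(y)\|\le M\|y\|$ and (3). For the third, note that $\|F\|\asymp\|F_1\|+\|F_2-DH\,F_1\|$. Now use (4), (6), the invertibility of $A_K$, and $\|g(y)\|\asymp\|y\|^p$. ∎

The next lemma uses the function $\sqrt{w^\top Pw}$, as in [3]. It gains on the estimate there by retaining the factor $\|x\|$ in (4).

**Lemma 2.** *There are a norm $W=W(w)$ and constants $\mu,\sigma_0>0$ such that, along held arcs,*

$$D^+W\le-\mu\Big(W-\frac{\|e\|}{2\sigma_0}\Big),\tag{7}$$

$$D^+\|y\|\le-\frac{\|y\|^p}{2M}\quad\text{if } W\le4\|y\|^{p-1}\text{ and }\|e\|\le4\sigma_0\|y\|^{p-1}.\tag{8}$$

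*Proof.* On a held arc $\|e\|\le\|x\|$. Replacing $K(x)$ by $K(x+e)$ therefore changes $f_1$ by $O(\|x\|\|e\|)$ and $f_2$ by $O(\|e\|)$. By (4) and (6),

$$\dot y=g(y)+O\big(\|x\|(\|w\|+\|e\|)\big),\qquad \dot w=A_Kw+O(\|x\|\|w\|+\|e\|).$$

Let $A_K^\top P+PA_K=-I$ and $W=\Lambda\sqrt{w^\top Pw}$, with $\Lambda\ge1$. For small $\rho_1$,

$$D^+W\le-\mu W+C\Lambda\|e\|,$$

including at $w=0$. Under the conditions in (8), we have $\|w\|\le C\|y\|^{p-1}/\Lambda$ and $\|x\|\le C\|y\|$. Hence

$$D^+\|y\|\le-\|y\|^p\big(1/M-C/\Lambda-C\sigma_0\big).$$

The constants $\mu,C$ do not depend on $\Lambda$ or $\sigma_0$. Choose $\Lambda$ large, and then $\sigma_0$ small. ∎

We will use the Lyapunov function

$$V=\max\{W,\|y\|^{p-1}\}.$$

Near the origin it satisfies $\|x\|\le CV^{1/(p-1)}$ and $V\le C_0\|x\|$, for a constant $C_0$ that we now fix.

**Lemma 3.** *Let $A=\partial_xf(0,0)$. Along a held arc, the velocity $q=\dot x$ satisfies $\dot q=(A+O(r))q$. For $t\le1$,*

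$$\|e\|\le Cta,\qquad \|e_y+tF_1(x_i)\|\le Ctra.\tag{9}$$

*There are constants $t_*\in(0,1]$ and $C_1$ such that, for $t\le t_*$,*

$$\|e\|\ge ta/2,\quad L\le(1+Ct)\|e\|,\quad \|e_y\|\le C_1r\|e\|+Mtr^p.\tag{10}$$

*Proof.* The equation for $q$ follows by differentiation, since the input is constant. Gronwall's inequality gives $\|q(t)-q(0)\|\le Cta$ for $t\le1$. The first $k$ rows of $A$ vanish, so also $\|\dot y(t)-\dot y(0)\|\le Cra$.

Integration gives (9), and shows that both $\|e\|$ and $L$ equal $ta(1+O(t))$. This proves the first two bounds in (10). For the third, (2), (4) and (5) give $\|F_1(x_i)\|\le Mr^p+Cra$. Insert this in (9) and use $ta\le2\|e\|$. ∎

## IV. Event-Triggered Control with an Approximate Manifold

In this section $\sigma>0$ is small, and constants do not depend on it. In particular $\sigma\psi(x_i)\le\|x_i\|/2$. The trajectories below therefore consist of held arcs, and $x_i\ne0$ implies $x_{i+1}\ne0$.

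### A. A static rule

We begin with a rule of the same kind as (1). Under the hypotheses of Theorem 1(b), it is already optimal when $d=\infty$.

**Proposition 1.** *For every $A_2$ there is $\rho>0$ such that, for all small $\sigma$, the rule*

$$\|e\|\ge\sigma\psi(x_i)\tag{11}$$

*achieves $(c\sigma,R)$ on $\mathcal B_\rho$. If $s=p-1$, then $R=0$ and the origin is locally asymptotically stable. If $s<p-1$, then $R=C\sigma^{1/(p-1-s)}$.*

*Proof.* By (5), $a\le C\psi(x_i)$, so (9) gives $t_{i+1}-t_i\ge c\sigma$. Since $\psi$ is locally Lipschitz, $\psi(x_i)\le2\psi(x)$ between events. Hence

$$\|e\|\le C\sigma V^{s/(p-1)}.$$

It follows that $\|e\|\le\sigma_0V$ whenever $V\ge V_\sigma$. Here $V_\sigma=0$ if $s=p-1$, and $V_\sigma=(C\sigma)^{(p-1)/(p-1-s)}$ otherwise.

Suppose $V\ge V_\sigma$. If $V=W$, then (7) gives $D^+W\le-\mu V/2$. If $V=\|y\|^{p-1}$, then (8) gives $D^+\|y\|^{p-1}\le-cV^2$. Thus $D^+V\le-cV^2$, and so

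$$V(t)\le\max\{V(0),V_\sigma\},\qquad\limsup_{t\to\infty}V(t)\le V_\sigma.$$

For small $\rho$ and $\sigma$, the first bound keeps the state in $\mathcal B_{\rho_1}$. The claims follow from $\|x\|\le CV^{1/(p-1)}$. ∎

### B. A rule attaining the exponent of Theorem 1

For finite $d$ we add one scalar of memory and two tests on the shape of the path. Put

$$\tau=c_0\sigma,\qquad \theta=\tfrac12\big(1+\exp(-\mu\tau)\big),$$

where $c_0$ is fixed in the proof of Proposition 2. Define

$$\eta_0=C_0\|x_0\|,\qquad \eta_{i+1}=\max\{\theta\eta_i,\ \|y_{i+1}\|^{p-1}\}.$$

Let $t_{i+1}$ be the first $t>t_i$ at which one of the following holds:

$$\|e\|\ge\sigma\min\{\eta_i,\psi(x_i)\},\tag{12a}$$

$$\|e_y\|\ge C_1\|x_i\|\|e\|+\sigma\|x_i\|^p,\tag{12b}$$

$$L\ge(1+\sigma)\|e\|.\tag{12c}$$

Here $L$ is the length of the path since $t_i$, so the rule is clock-free. Test (12b) detects motion along the manifold, and test (12c) detects bending.

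Geometrically shrinking thresholds appear in [11] and in the zooming quantizers of [12]. There, a measurement confirms that the state has become smaller. Here $w$ cannot be measured, and the confirmation comes from counting events.

The danger for (12) is that events may cease. Call a held arc *stalled* if it continues for all $t\ge0$ with

$$\|e\|\le\delta:=\sigma\psi(x_i),\qquad \|e_y\|\le C_1r\|e\|+\sigma r^p,\qquad L\le(1+\sigma)\|e\|.\tag{13}$$

**Lemma 4.** *For small $\rho_1$ and $\sigma$, a stalled arc can exist only if $\gamma>0$, and then $r\le C\sigma^{1/\gamma}$.*

*Proof.* **Step 1: a lower bound on the initial speed.** At $t=1$, (9) and (13) give

$$\|F_1(x_i)\|\le Cra+\sigma r^p.$$

By (2), (4) and $\|w_i\|\le Ca$, it follows that $\|y_i\|^p\le Cra+M\sigma r^p$. Also $\|w_i\|^p\le Cra$. Thus (5) gives $r^p\le Cra+C\sigma r^p$. For small $\sigma$ we conclude that

$$r^{p-1}\le Ca,\qquad \|F_1(x_i)\|\le Cra.\tag{14}$$

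**Step 2: the initial direction when $d<\infty$.** Let $\pi$ be the spectral projector of $A_2$ at zero, with $\pi=0$ if $d=0$. We claim that, for small $\sigma$ and $r$,

$$\|\pi F_2(x_i)\|\ge a/2.\tag{15}$$

Suppose not. Then there is a sequence of plants in $\mathcal P$ and stalled arcs violating (15), with $\sigma\to0$ and $r\to0$. Pass to a subsequence along which $\partial_xf(0,0)$ converges to a matrix $\bar A$ and $q(0)/a$ converges to a unit vector $\bar q$. By (14), $\bar q=(0;\xi)$, and by assumption $\|\pi\xi\|\le1/2$.

By Lemma 3, $q(t)/a\to(0;\exp(A_2t)\xi)$ uniformly on $[0,1]$. The last inequality in (13) gives, in the limit,

$$\int_0^1\|\exp(A_2t)\xi\|\,dt\le\Big\|\int_0^1\exp(A_2t)\xi\,dt\Big\|.$$

Equality in the triangle inequality forces $\exp(A_2t)\xi$ to have constant direction. Hence $A_2\xi=\lambda\xi$ for a real $\lambda$. Since $d<\infty$, we have $\lambda\ge0$. Since $\pi\xi\ne\xi$, we have $\lambda\neq0$. Thus $\bar A\bar q=\lambda\bar q$ with $\lambda>0$.

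Choose $\alpha\in(0,\lambda)$ different from the real part of every eigenvalue of $\bar A$. Solving Lyapunov equations on the stable and unstable subspaces of $\bar A-\alpha I$ gives a symmetric $S$ with

$$(\bar A-\alpha I)^\top S+S(\bar A-\alpha I)\succ0.$$

Evaluating this form at $\bar q$ shows that $\bar q^\top S\bar q>0$. Both strict inequalities survive small perturbations. Far along the sequence, Lemma 3 therefore gives

$$q(0)^\top Sq(0)>0,\qquad \frac{d}{dt}\,q^\top Sq\ge2\alpha\,q^\top Sq\quad\text{for all }t\ge0.$$

So $q$ is unbounded. This is impossible because the arc stays in a compact set, and (15) is proved.

If $d=0$, then (15) contradicts $a>0$, so there are no stalled arcs. From now on $d\ge1$.

**Step 3: an upper bound on the initial speed.** We show that

$$a\le Cr^{1/d}\delta.\tag{16}$$

For $d=\infty$, this is the first bound in (10) at $t=t_*$. Let $d$ be finite. Along the arc,

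$$\dot z=F_2(x_i)+A_2(z-z_i)+\omega,\qquad \|\omega\|\le C(\|e_y\|+r\|e\|).$$

By (14) and (5), $\sigma r^{p-1}\le C\sigma a\le C\delta$. So (13) gives $\|\omega\|\le Cr\delta$. Variation of constants yields

$$\pi(z(t)-z_i)=Q(t)+\int_0^t\exp(A_2(t-t'))\,\pi\omega(t')\,dt',$$

where $Q(t)=\int_0^t\exp(A_2t')\pi F_2(x_i)\,dt'$ is a polynomial of degree at most $d$.

Let $T=r^{-1/d}\ge1$. Since $\|\exp(A_2t)\pi\|\le C(1+t)^{d-1}$,

$$\max_{0\le t\le T}\|Q(t)\|\le C\delta+CT^dr\delta\le C\delta.$$

All norms on polynomials of degree at most $d$ on $[0,1]$ are equivalent. After rescaling, this gives $\|\pi F_2(x_i)\|=\|Q'(0)\|\le C\delta/T$. Together with (15), this proves (16).

**Step 4: comparison.** By (5), $\delta\le C\sigma(a+r^s)$. For small $\sigma$, (16) therefore gives $a\le C\sigma r^{s+1/d}$. Combining this with (14), we get $r^\gamma\le C\sigma$. If $\gamma\le0$, then $r^\gamma\ge1$, which is impossible for small $\sigma$. If $\gamma>0$, it is the asserted bound. ∎

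**Proposition 2.** *For suitable $c_0,\rho>0$ and all small $\sigma$, rule (12) has the properties stated in Theorem 1(a), with $\tau=c_0\sigma$.*

*Proof.* We show by induction that $V(x_i)\le\eta_i$ and $\|x_i\|\le\rho_1$. Both hold for $i=0$ when $\rho\le\rho_1$.

**Inter-event times.** By (5) and the induction hypothesis, $a\le C\min\{\eta_i,\psi(x_i)\}$. By (9), test (12a) cannot fire within a time $c\sigma$ of $t_i$. By (10), neither can (12b) or (12c). These constants do not depend on $\theta$. We may therefore fix $c_0$ so that $t_{i+1}-t_i\ge\tau=c_0\sigma$.

Take $\sigma\le\min\{\sigma_0,1/4\}$ so small that $\theta\ge3/4$. Then $1-\theta\ge c\sigma$.

**The memory bounds $V$.** Between events, $\|e\|\le\sigma_0\eta_i$. So (7) gives

$$W(t)\le\tfrac12\eta_i\big(1+\exp(-\mu(t-t_i))\big).$$

Thus $W\le\eta_i$ on the interval. If the interval is finite, then $W(t_{i+1})\le\theta\eta_i$, and hence $V(x_{i+1})\le\eta_{i+1}$.

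**Stability.** Since $p\ge3$, the function $\|y\|^{p-1}$ is 1-Lipschitz near the origin. On the $i$th interval it therefore stays within $\eta_i/4$ of its initial value. There are two kinds of interval.

- The interval is *coarse* if $\eta_i>2\|y_i\|^{p-1}$. Then $\|y\|^{p-1}\le3\eta_i/4$ throughout, so $\eta_{i+1}=\theta\eta_i$. The norm $\|y\|$ increases by at most $\sigma\eta_i$.
- The interval is *fine* if $\eta_i\le2\|y_i\|^{p-1}$. Then $\|y\|^{p-1}\ge\eta_i/4$ throughout, so (8) applies. The norm $\|y\|$ decreases, and $\eta_{i+1}\le\eta_i$.

Hence $\eta_i$ is nonincreasing, and it is multiplied by $\theta$ after each coarse interval. Summing over the coarse intervals gives

$$\|y(t)\|\le\|y_0\|+\frac{\sigma\eta_0}{1-\theta}\le C\|x_0\|,\qquad W(t)\le\eta_0.$$

So $\|x(t)\|\le C\|x_0\|$. Choosing $\rho=\rho_1/C$, independently of $\sigma$, closes the induction. The solution is bounded and its events are separated, so it exists for all time.

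**Convergence.** Suppose there are infinitely many events. If infinitely many intervals are coarse, then $\eta_i\to0$. Otherwise all late intervals are fine. Then (8) gives $y\to0$, and again $\eta_i\le2\|y_i\|^{p-1}\to0$. In both cases $x_i\to0$, and hence $x(t)\to0$.

If there is a last event $t_i$, the arc from $x_i$ is stalled. Lemma 4 gives $\gamma>0$ and

$$\|x(t)\|\le\tfrac32\|x_i\|\le C\tau^{1/\gamma}\qquad(t\ge t_i).\qquad∎$$

**Remark 1.** Add to (12) a time-out of any length $T\ge\tau$. Events then never cease, and the same proof gives asymptotic stability with $s=1$ for every $A_2$. So the clock-free hypothesis in Theorem 1(b) is essential. Even an arbitrarily slow timer can replace the approximation of the manifold.

## V. Need for an Accurate Manifold

We now construct two plants that a clock-free trigger cannot tell apart. The first ingredient is a decaying mode seen by the controller. For finite $d$ it comes from the classical splitting of a perturbed Jordan block [13].

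**Lemma 5.** *Let $d\ge1$ and let Assumption 1 hold. There is a matrix $\Delta$ such that, for all small $\epsilon>0$,*

$$(A_2+\epsilon\Delta)\xi=-\lambda\xi,\qquad\lambda\ge c\,\epsilon^{1/d},$$

*for some $\lambda=\lambda(\epsilon)$ and $\xi=\xi(\epsilon)$. As $\epsilon\to0$, the vector $\xi$ converges to a vector outside $\ker K_{11}$.*

*Proof.* For $d=\infty$, take $\Delta=0$ and the eigenvector in Assumption 1.

For finite $d$, take a Jordan chain $\xi_1,\dots,\xi_d$, with $A_2\xi_1=0$ and $A_2\xi_{l+1}=\xi_l$. Then $K_{11}\xi_1\ne0$, since otherwise $A_K\xi_1=0$. Choose $\Delta$ with $\Delta\xi_1=(-1)^d\xi_d$ and $\Delta\xi_l=0$ for $l\ge2$. Put

$$\lambda=\epsilon^{1/d},\qquad \xi=\sum_{l=1}^d(-\lambda)^{l-1}\xi_l.$$

Then $A_2\xi=-\lambda\xi-(-\lambda)^d\xi_d$ and $\epsilon\Delta\xi=(-\lambda)^d\xi_d$. Also $\xi\to\xi_1$. ∎

**Proposition 3.** *Under its stated hypotheses, Theorem 1(b) holds even if the trigger need only serve the plants in $\mathcal P$ whose reduced dynamics is exactly $\dot y=-\|y\|^{p-1}y$.*

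*Proof.* Since $\gamma>0$, we have $d\ge1$ and $s\le p-2$.

**The plants.** For small $\epsilon\le1/2$, take $\Delta,\lambda,\xi$ from Lemma 5. Put $b=(A_K+\epsilon\Delta)^{-1}\xi$, and define the linear functional

$$\ell(w,\tilde u)=\frac{b^\top}{\|b\|^2}\Big(w+\frac{(K_{11}\xi)^\top\tilde u}{\|K_{11}\xi\|^2}\,\xi\Big).$$

It satisfies

$$\ell(b,0)=1,\qquad \ell(\xi,-K_{11}\xi)=0.\tag{17}$$

Fix a unit vector $\nu\in\mathbb R^k$ and write $\chi=\nu^\top y$. For $j\in\{s,p-1\}$, set

$$H_j(y)=H^a(y)-\chi^jb,\qquad w=z-H_j(y),\qquad \tilde u=u-K(x).$$

Define the plant $\Sigma_j$ by

$$\begin{aligned}f_1&=-\|y\|^{p-1}y+\chi^{p-j}\,\ell(w,\tilde u)\,\nu,\\ f_2&=DH_j(y)f_1+(A_K+\chi\Delta)w+B_2\tilde u.\end{aligned}\tag{18}$$

Since $p-j\ge1$, we have $Df_1(0,0)=0$. Also $\partial_zf_2(0,0)=A_K-B_2K_{11}=A_2$ and $\partial_uf_2(0,0)=B_2$. Under $u=K(x)$, the graph of $H_j$ is invariant and carries the dynamics $\dot y=-\|y\|^{p-1}y$. For $\|y\|\le1$, we have $\|H_j-H^a\|\le\|b\|\|y\|^s$.

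The vector $b$ and the coefficients of $\ell$ converge as $\epsilon\to0$. Hence both plants belong to $\mathcal P$ for $M\ge M_0$, with $M_0$ independent of the small number $\epsilon$.

**Their common path.** Start both plants at $x_0=(\epsilon\nu;H^a(\epsilon\nu))$ and hold $u=K(x_0)$. We claim that the solution of $\Sigma_j$ is

$$x(t)=x_0+\big(0;\ \epsilon^j\phi(t)\xi\big),\qquad \phi(t)=\frac{1-\exp(-\lambda t)}{\lambda}.\tag{19}$$

Along this curve,

$$\chi=\epsilon,\qquad w=\epsilon^j(b+\phi\xi),\qquad\tilde u=-\epsilon^j\phi K_{11}\xi.$$

By (17), $\ell(w,\tilde u)=\epsilon^j$, so $f_1=0$. Moreover,

$$f_2=\epsilon^j\big(\xi+\phi\,(A_2+\epsilon\Delta)\xi\big)=\epsilon^j(1-\lambda\phi)\xi=\epsilon^j\dot\phi\,\xi.$$

This verifies (19).

Thus $\Sigma_{p-1}$ takes infinite time to traverse the segment from $x_0$ to $x_0+(0;\epsilon^{p-1}\xi/\lambda)$. The plant $\Sigma_s$ traverses the same segment in time

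$$T=-\frac1\lambda\ln\big(1-\epsilon^{p-1-s}\big)\le\frac{2\epsilon^{p-1-s}}{\lambda}\le C\epsilon^\gamma.$$

**Conclusion.** Let a clock-free trigger achieve $(\tau,R)$ on $\mathcal B_\rho$, with $\tau\le1$. Take $\epsilon=c_\rho\tau^{1/\gamma}$, with $c_\rho$ so small that the construction applies, $x_0\in\mathcal B_\rho$, and $T<\tau$.

On $\Sigma_s$ there is no event in $(0,T]$. Every finite initial piece of the path (19) of $\Sigma_{p-1}$ is a reparametrization of a piece traced by $\Sigma_s$ before time $T$. By Definition 1, no event ever follows $t_0$ on $\Sigma_{p-1}$. Hence $\|y(t)\|=\epsilon$ for all $t$, and $R\ge c_\rho\tau^{1/\gamma}$. ∎

Propositions 2 and 3 prove Theorem 1.

**Remark 2.** For $d=\infty$, the two plants do not depend on $\epsilon$. No clock-free trigger then gives both local convergence for $\Sigma_{p-1}$ and a minimum inter-event time, uniform near the origin, for $\Sigma_s$. This remains true when the neighbourhood and the inter-event time may depend on the plant.

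## VI. Examples

### A. Example 1: The simplest indistinguishable pair

Take scalar $y,z$, with $A_2=-1$, $B_2=1$, $K(x)=-z$ and $H^a=0$. With $\xi=-2$ and $\nu=1$, the plants (18) become

$$\dot y=-y^{p-j}u,\qquad \dot z=-z+(1+jy^{p-1})u-2y^j.$$

The center manifold is $z=-y^j$, and the reduced dynamics is $\dot y=-y^p$. From $(\epsilon,0)$ the held input is zero, so $y\equiv\epsilon$ and $z=-2\epsilon^j(1-\exp(-t))$.

For $p=3$, the plants $j=1$ and $j=2$ show that the obstruction already occurs with cubic reduced dynamics, if the slope of the manifold is unknown. The best worst-case ultimate bound is then of order $\tau$.

### B. Example 2: A quadratic approximation can fail in rule (1)

Consider

$$\dot y=-y(u+y^2+y^3+y^4),\qquad \dot z=-z+u+2y^2+2y^3,\qquad K(x)=-z.$$

Substituting $z=y^2+y^3$ in the invariance equation leaves a residual $O(y^6)$. The approximation theorem of [2] states that a residual of order $l>1$ implies an error of order $l$ in the manifold. Hence

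$$h(y)=y^2+y^3+O(y^6),\qquad g(y)=-y^5+O(|y|^7).$$

Assumption 1 of [3] holds with $p=5$ and $v=z$. With the quadratic approximation $h^a=y^2$, rule (1) reads

$$|e_z|\ge\sigma\big(|z-y^2|+y^6\big).$$

From the initial state $(\epsilon,\ \epsilon^2+\epsilon^3+\epsilon^4)$, the held solution is

$$y\equiv\epsilon,\qquad z=\epsilon^2+\epsilon^3+\epsilon^4\big(2\exp(-t)-1\big).$$

If $0<\epsilon<\sigma/(2+\sigma)$, then for all $t$,

$$|e_z|\le2\epsilon^4<\sigma(\epsilon^3-\epsilon^4)\le\sigma|z-y^2|.$$

No further event occurs, so the origin is not attractive for any $\sigma>0$. This contradicts [3, Proposition 6(2)] as stated in the preprint.

With $H^a=y^2+y^3$, condition (3) holds for $s=4=p-1$. Rule (11) then restores asymptotic stability with a minimum inter-event time.

### C. Example 3: The Mobile Inverted Pendulum robot

The robot and the other two examples of [3] are shown there to have $p=3$. The tangent approximation $H^a(y)=Ey$ satisfies (3) with $s=2=p-1$. By Proposition 1, the rule

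$$\|e\|\ge\sigma\big(\|v(t_i)\|+\|y(t_i)\|^2\big),\qquad v=z-Ey,$$

gives local asymptotic stability and a minimum inter-event time for small $\sigma$. No nonlinear term of the manifold enters the trigger. For rules written in the coordinates $(y;v)$, [3, Proposition 6(1)] asserts only convergence to a set.

## VII. Conclusions

For center manifolds satisfying (2), we found the accuracy that a clock-free trigger needs in order to serve the whole class $\mathcal P$. Under Assumption 1 and for large $M$, the answer is governed by $\gamma=p-1-s-1/d$. Asymptotic stability with a minimum inter-event time is possible exactly when $\gamma\le0$. Otherwise the best ultimate bound is of order $\tau^{1/\gamma}$.

The lower bound concerns the minimum inter-event time, uniformly over initial states, and plants whose nonlinear terms are known only through Definition 2. It does not address average event rates or triggers with a full model. Whether the memory in (12) can be removed when $d$ is finite remains open.
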